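# WHEN CAN EVERY VARIATIONAL INEQUALITY BE EMBEDDED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The embedding method pulls a variational inequality in a Banach space $Y$ back to a reflexive space, along a bounded linear map whose range meets the constraint set densely. We prove that such a map exists for every closed convex set if and only if $Y$ is reflexive, or is weakly compactly generated with density less than the bounding number $\mathfrak b$. In these spaces the map can be chosen to preserve any given Mosco convergent sequence of constraints. If $Y$ has density at least the continuum, the bounded symmetric constraints alone force $Y$ to be reflexive. The same rigidity holds, at these densities, for Hilbert spaces and for reflexive spaces carrying a hemicontinuous strongly monotone operator.

*2020 Mathematics Subject Classification.* Primary 47J20, 46B26; Secondary 47H05, 03E17.

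## 1. INTRODUCTION

In what follows $Y$ is a real Banach space with dual $Y^*$, closed unit ball $B_Y$ and density character $\operatorname{dens}Y$. A *constraint set* is a nonempty closed convex set. Given a constraint set $\Omega\subset Y$, an operator $F:\Omega\to Y^*$ and $f\in Y^*$, the variational inequality asks for $y\in\Omega$ with

$$\langle Fy-f,\,x-y\rangle\ge0,\qquad\forall x\in\Omega.\tag{1}$$

Djafari Rouhani and Khan [10] approximate (1) without assuming that $Y$ is reflexive. They take a reflexive space $X$ and a bounded linear map $\zeta:X\to Y$, and look for $w\in\zeta^{-1}(\Omega)$ with

$$\langle\zeta^*F\zeta w-\zeta^*f,\,z-w\rangle\ge0,\qquad\forall z\in\zeta^{-1}(\Omega).\tag{2}$$

This problem is then regularized by a hemicontinuous strongly monotone operator $R:X\to X^*$.

Two hypotheses of their Theorem 3.2 tie $\zeta$ to the constraints. First, $\Omega\cap\zeta(X)$ must be weakly dense in $\Omega$, which by convexity means norm dense. This is what leads back from (2) to (1). Second, if $\Omega$ is known only through approximations $\Omega_n$, the sets $\zeta^{-1}(\Omega_n)$ must converge to $\zeta^{-1}(\Omega)$ in the sense of Mosco.

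We ask in which spaces $Y$ these two hypotheses can always be met. Theorem 3.1 gives the complete answer: $Y$ must be reflexive, or weakly compactly generated (WCG) with $\operatorname{dens}Y<\mathfrak b$. In every other space there is a bounded constraint set on which each embedding from a reflexive space produces false solutions of some problem with $F=0$, provided its range meets the set at all. For $Y=c_0(\omega_1)$ the question is therefore undecidable in ZFC.

We also treat Hilbert spaces $X$, and reflexive spaces $X$ carrying an operator $R$ as above. If $\operatorname{dens}Y\ge\mathfrak c$ and all bounded symmetric constraint sets satisfy the density hypothesis with $X$ in one of the three classes, then $Y$ itself belongs to that class, up to isomorphism (Theorem 3.2). The least density at which no nonreflexive space admits Hilbert embeddings for all its constraint sets is the additivity of Lebesgue measure (Theorem 3.3).

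The closest earlier work concerns linear subspaces. Every separable space contains a compactly and densely embedded Hilbert space (Browder and Ton [8]). A space is WCG exactly when it contains a dense continuous linear image of a reflexive space (Davis, Figiel, Johnson and Pełczyński [9]). For subspaces $\Omega$, our question is thus the heredity problem for WCG spaces. Rosenthal [18] showed that heredity can fail; see also [2]. Avilés [3], extending a result of Mercourakis, proved that it holds in densities below $\mathfrak b$, and he gave a counterexample of density $\mathfrak b$ in [4]. These counterexamples are specially chosen spaces, and large nonreflexive spaces such as $c_0(\Gamma)$ have only WCG subspaces [5]. We show that for convex sets heredity fails in *every* nonreflexive WCG space of density at least $\mathfrak b$. The lifting of Mosco convergence appears to be new even for separable spaces.

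We borrow the interpolation spaces of [9], the domination argument of [3], and Talagrand's device [19] of indexing vectors by integer sequences. Hilbert generated spaces are studied in [11], coverings of compact sets by operator ranges in [12], and the density hypothesis for concrete function spaces in [14].

Section 2 collects definitions and quoted results. Section 3 contains the constructions, the theorems and some examples. Section 4 discusses their scope.

## 2. PRELIMINARIES

**Definition 2.1** (Mosco [16]). For constraint sets we write $\Omega_n\rightrightarrows\Omega$ if the following two conditions hold.

[M1] If $n_1<n_2<\cdots$, $y_k\in\Omega_{n_k}$ and $y_k\to y$ weakly, then $y\in\Omega$.

[M2] Each $y\in\Omega$ is the norm limit of a sequence $y_n\in\Omega_n$.

**Definition 2.2.** An *embedding from $X$* is a bounded linear map $\zeta:X\to Y$, not necessarily injective.

(i) It is *admissible* for $\Omega$ if $\Omega\cap\zeta(X)$ is dense in $\Omega$.

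(ii) It *lifts* a sequence $\Omega_n\rightrightarrows\Omega$ if it is admissible for $\Omega$, all the sets $\zeta^{-1}(\Omega_n)$ are nonempty, and $\zeta^{-1}(\Omega_n)\rightrightarrows\zeta^{-1}(\Omega)$ in $X$.

(iii) It is *faithful* for $\Omega$ if $\Omega\cap\zeta(X)\ne\emptyset$ and, for $F=0$ and every $f\in Y^*$, it maps all solutions of (2) to solutions of (1).

Clearly an admissible embedding is faithful.

An operator $R:X\to X^*$ is *hemicontinuous* if it is weak\* continuous along lines. It is *strongly monotone* if $\langle Rx-Rz,x-z\rangle\ge m\|x-z\|^2$ for some $m>0$ and all $x,z$. We consider three classes $\mathcal H\subset\mathcal S\subset\mathcal R$. Here $\mathcal R$ consists of the reflexive spaces, $\mathcal S$ of the reflexive spaces carrying a hemicontinuous strongly monotone operator, and $\mathcal H$ of the spaces isomorphic to Hilbert spaces. Each class is stable under isomorphisms and under adding a finite-dimensional summand.

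A space is WCG if it is the closed linear span of a weakly compact set $K$. By Krein's theorem we may take $K$ absolutely convex and contained in $B_Y$.

**Theorem 2.1** ([1]; see also [13]). *In a WCG space, every separable subspace lies in the range of a bounded projection with separable range. Every WCG space has a biorthogonal system whose vectors span a dense subspace.*

Let $Y$ be WCG and nonseparable, let $Z\subset Y$ be a separable subspace, and let $|A|\le\operatorname{dens}Y$. The kernel of the projection is again WCG and has the same density as $Y$. Hence there are a bounded projection $P$ and a biorthogonal system $(e_a,e_a^*)_{a\in A}$ with

$$Z\subset P(Y),\qquad\|e_a\|=1,\qquad Pe_a=0,\qquad e_a^*\circ P=0.\tag{3}$$

**Theorem 2.2** (James [15]). *If $Y$ is not reflexive, there are bounded sequences $(x_i)\subset Y$ and $(\varphi_j)\subset Y^*$ such that $\varphi_j(x_i)=1$ for $j\le i$ and $\varphi_j(x_i)=0$ for $j>i$.*

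**Theorem 2.3** (Browder, Minty, Rockafellar; see [17], [20]). *Let $X$ be reflexive and $R:X\to X^*$ monotone. Then $R$ is locally bounded. If $R$ is also hemicontinuous and strictly monotone, and $\langle Rx,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$, then $R$ is bijective and $R^{-1}$ is hemicontinuous.*

The cardinal $\mathfrak b$ is the least size of a set $A\subset\mathbb N^{\mathbb N}$ such that no single sequence eventually dominates each member of $A$. The cardinal $\operatorname{add}(\mathcal N)$ is the least number of Lebesgue null sets whose union is not null. One has

$$\aleph_1\le\operatorname{add}(\mathcal N)\le\mathfrak b\le\mathfrak c=2^{\aleph_0}.$$

Each of these inequalities is consistently strict, and Martin's axiom gives $\operatorname{add}(\mathcal N)=\mathfrak c$; see [7].

**Theorem 2.4** (Bartoszyński [6]; see [7, Section 5]). *Let $h:\mathbb N\to\mathbb N$ tend to infinity. Then $\operatorname{add}(\mathcal N)$ is the least size of a set $A\subset\mathbb N^{\mathbb N}$ with the following property: whenever $S_k\subset\mathbb N$ and $|S_k|\le h(k)$ for all $k$, some $a\in A$ satisfies $a(k)\notin S_k$ for infinitely many $k$.*

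## 3. EMBEDDING

We begin with the construction of embeddings. Let $K\subset B_Y$ be absolutely convex and weakly compact, with dense linear span. For $j,m\in\mathbb N$, let $p_{j,m}$ be the gauge of the closed set $mK+2^{-j}B_Y$. This is an equivalent norm on $Y$, and

$$p_{j,m}(y)\le2^j\|y\|\quad(y\in Y),\qquad p_{j,m}(y)\le1/m\quad(y\in K).\tag{4}$$

It decreases with $m$. By (4) and the density of the span of $K$, it tends to $0$ as $m\to\infty$, uniformly on norm compact sets.

For $g:\mathbb N\to\mathbb N$ with $g(j+1)\ge2g(j)$, put

$$\|y\|_g^2=\sum_jp_{j,g(j)}(y)^2,\qquad X_g=\{y\in Y:\|y\|_g<\infty\}.$$

These are the spaces of [9], with a free parameter $g$. Fix a norm dense set $K_0\subset K$ of cardinality at most $\operatorname{dens}Y$, and let $D=\bigcup_m mK_0$.

**Lemma 3.1.** *The space $X_g$ is reflexive, and $D$ is a dense subset of it. The inclusion $X_g\to Y$ is bounded, and it is compact if $K$ is norm compact.*

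*Proof.* Write $p_j=p_{j,g(j)}$. The space $X_g$ is the diagonal of the $\ell^2$-sum of the spaces $(Y,p_j)$. An element of its bidual is therefore a constant sequence $(y^{**},y^{**},\dots)$ with square summable norms. For some $c$ we then have $y^{**}\in c\,(g(j)K+2^{-j}B_{Y^{**}})$ for all $j$. Hence $y^{**}\in Y$, and so $y^{**}\in X_g$. This proves reflexivity. The assertions on the inclusion follow from $B_{X_g}\subset g(j)K+2^{-j}B_Y$.

Let $y\in X_g$ and $t_j=p_j(y)$. Given $J$, write $y=k+b$ with $k\in t_Jg(J)K$ and $\|b\|\le2^{-J}t_J$. By (4),

$$p_j(b)\le2^{j-J}t_J\quad(j\le J),\qquad p_j(b)\le t_j+2^{J-j}t_J\quad(j>J).$$

Thus $\|b\|_g\to0$ as $J\to\infty$, and $\bigcup_m mK$ is dense in $X_g$. Finally, by (4) and dominated convergence, the two norms induce the same topology on each $mK$. ∎

The difficulty in lifting a Mosco convergent sequence is a circularity. Enlarging $X$ to accommodate approximating sequences adds new points to $\zeta^{-1}(\Omega)$, and these must be approximated in turn. We avoid this by making the choices in advance, for all initial segments of $g$.

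**Proposition 3.1.** *Let $Y$ be WCG with $\operatorname{dens}Y<\mathfrak b$, and let $\Omega_n\rightrightarrows\Omega$ in $Y$. Then for some $g$ the inclusion $X_g\to Y$ lifts this sequence.*

*Proof.* For each $u\in\Omega$ fix $u_n\in\Omega_n$ with $u_n\to u$. Let $L(u)$ be the compact set $\{u,u_1,u_2,\dots\}$. Fix a dense set $E\subset\Omega$ with $|E|<\mathfrak b$.

Let $d\in D$, let $r>0$ be rational, and let $\sigma\in\mathbb N^J$ be a finite sequence. If some $u\in\Omega$ satisfies

$$\sum_{j\le J}p_{j,\sigma(j)}(u-d)^2<r^2,\tag{5}$$

choose one such point $u(d,r,\sigma)$ and put $L_{d,r,\sigma}=L(u(d,r,\sigma))-d$. Otherwise put $L_{d,r,\sigma}=\{0\}$.

For $\tau\in\mathbb N^{i-1}$, let $\Phi_{d,r}(\tau)$ be the least $m$ such that $p_{i,m}\le2^{-i}$ on $L_{d,r,\sigma}$ for every initial segment $\sigma$ of $\tau$, including $\tau$ itself. For $e\in E$, let $\Phi_e(\tau)$ be the least $m$ such that $p_{i,m}\le2^{-i}$ on $L(e)$.

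We have defined fewer than $\mathfrak b$ functions on the countable set of finite sequences. So there is a function $\Phi$ that dominates each of them outside a finite set. Define

$$g(1)=1,\qquad g(i)=\max\{2g(i-1),\ \Phi(g(1),\dots,g(i-1))\},$$

and write $p_i=p_{i,g(i)}$.

For $e\in E$ we have $p_i\le2^{-i}$ on $L(e)$ for all large $i$, so $L(e)\subset X_g$. Hence the inclusion is admissible for $\Omega$, and every $\Omega_n$ meets $X_g$. Condition [M1] passes to $X_g$, because the inclusion is weakly continuous.

To prove [M2], let $y\in\Omega\cap X_g$ and let $r>0$ be rational. By Lemma 3.1 there is $d\in D$ with $\|y-d\|_g<r$. Choose $J$ so large that $2^{-J}<r$ and $g(i)\ge\Phi_{d,r}(g(1),\dots,g(i-1))$ for all $i>J$.

Put $\sigma=(g(1),\dots,g(J))$. Since $y$ satisfies (5), the point $u=u(d,r,\sigma)$ is defined, and

$$p_i(u-d)\le2^{-i},\qquad p_i(u_n-d)\le2^{-i}\qquad(i>J,\ n\in\mathbb N).$$

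Therefore $u,u_n\in X_g$ and $\|u-d\|_g<2r$. Dominated convergence gives $\|u_n-u\|_g\to0$. Consequently

$$\limsup_n\operatorname{dist}_{X_g}(y,\Omega_n\cap X_g)\le\|y-u\|_g<3r.$$

As $r$ was arbitrary, [M2] follows. ∎

The next result supplies the obstruction.

**Proposition 3.2.** *Let $Y$ be WCG and not reflexive.*

(i) *If $\operatorname{dens}Y\ge\mathfrak b$, there are a bounded constraint set $\Omega$ and a closed convex cone $\Lambda\supset\Omega$ with the following property. For every embedding $\zeta$ from a reflexive space $X$, some $f\in Y^*$ vanishes on $\Lambda\cap\zeta(X)$ and has $\max_\Omega f=1$.*

(ii) *If $\operatorname{dens}Y\ge\operatorname{add}(\mathcal N)$, there is a bounded constraint set $\Omega$ with the following property. For every embedding $\zeta$ from a Hilbert space $X$, some $f\in Y^*$ vanishes on $\Omega\cap\zeta(X)$ and has $\max_\Omega f=1$.*

*In both cases, all maximizing sequences for $f$ in $\Omega$ converge in norm to the same point.*

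*Proof.* In case (i), let $A\subset\mathbb N^{\mathbb N}$ be as in the definition of $\mathfrak b$, with $|A|=\mathfrak b$. In case (ii), let $A$ be a set of size $\operatorname{add}(\mathcal N)$ given by Theorem 2.4 for

$$h(k)=4^k\,2^{d_k+2},\qquad d_k=16^{k+1}k^2.$$

Take $x_i,\varphi_j$ from Theorem 2.2, and apply (3) to the span of the $x_i$. Replacing $\varphi_j$ by $\varphi_j\circ P$, we may assume $\varphi_j(e_a)=0$. Put $\delta_j=\varphi_j-\varphi_{j+1}$ and

$$v_a=e_a+\sum_{k=1}^\infty2^{-k}x_{a(k)}\qquad(a\in A).$$

Let $\Omega$ be the closed convex hull of the $v_a$, and let $\Lambda$ be the closed convex cone that they generate. Evaluation at the generators shows that on $\Lambda$

$$\varphi_j\downarrow0\ \text{ pointwise},\qquad0\le e_a^*\le2^k\delta_{a(k)}\quad(a\in A,\ k\in\mathbb N).\tag{6}$$

The convergence passes to the closure because $(\varphi_j)$ is bounded. On $\Omega$ we also have $\varphi_1=1$ and $e_a^*\le1=e_a^*(v_a)$. Moreover,

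$$\|w-v_a\|\le(1-e_a^*(w))\operatorname{diam}\Omega\qquad(w\in\Omega).$$

Indeed, this holds for convex combinations of the generators and extends by continuity. So the last assertion is true for each $f=e_a^*$.

Given $\zeta$, let $W_k=\Lambda\cap\zeta(kB_X)$ in case (i), and $W_k=\Omega\cap\zeta(kB_X)$ in case (ii). Put

$$S_k=\{i:\delta_i(w)\ge4^{-k}\text{ for some }w\in W_k\}.$$

It suffices to find $a\in A$ with $a(k)\notin S_k$ for infinitely many $k$. For such $k$, (6) gives $0\le e_a^*\le2^{-k}$ on $W_k$. Since the $W_k$ increase, $f=e_a^*$ then vanishes on their union.

(i) The set $W_k$ is weakly compact. By Dini's theorem, $\varphi_j\to0$ uniformly on it. As $\delta_j\le\varphi_j$ on $\Lambda$, the set $S_k$ is finite. Some $a\in A$ exceeds $\max(S_k\cup\{1\})$ for infinitely many $k$, as required.

(ii) Rescale $\zeta$ at the outset so that $\|\zeta^*\varphi_j\|\le1$ for all $j$. It is enough to show that $|S_k|\le h(k)$.

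Put $\eta=4^{-k}/2$. For $i\in S_k$ choose $u_i\in kB_X$ with $\zeta u_i\in\Omega$ and $\delta_i(\zeta u_i)\ge2\eta$. The interval $[\varphi_{i+1}(\zeta u_i),\varphi_i(\zeta u_i)]\subset[0,1]$ contains one of the $2\cdot4^k$ intervals $[l\eta,(l+1)\eta]$, where $0\le l<1/\eta$.

Suppose that the same $l$ serves for $i_1<\dots<i_{2^d}$. Since $\varphi_j$ decreases with $j$ on $\Omega$,

$$\varphi_{i_p}(\zeta u_{i_q})\ge(l+1)\eta\quad(q\ge p),\qquad\varphi_{i_p}(\zeta u_{i_q})\le l\eta\quad(q<p).$$

Hence the averages of the $u_{i_q}$ over two adjacent blocks of indices $q$ are at distance at least $\eta$. The averages over dyadic blocks thus form a martingale in $kB_X$ with $d$ differences, each of norm at least $\eta/2$ everywhere. The differences are orthogonal, so $d\eta^2/4\le k^2$, that is, $d\le d_k$. Each $l$ therefore serves for fewer than $2^{d_k+1}$ indices, and $|S_k|\le h(k)$. ∎

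We can now answer the question of the Introduction.

**Theorem 3.1.** *For a real Banach space $Y$ the following are equivalent.*

(a) *$Y$ is reflexive, or $Y$ is WCG and $\operatorname{dens}Y<\mathfrak b$.*

(b) *Every sequence $\Omega_n\rightrightarrows\Omega$ in $Y$ is lifted by an injective embedding from a reflexive space.*

(c) *Every constraint set in $Y$ has an admissible embedding from a reflexive space.*

(d) *Every bounded constraint set in $Y$ has a faithful embedding from a reflexive space.*

(e) *Every closed convex cone in $Y$ has a faithful embedding from a reflexive space.*

*If $Y$ is separable, the embedding in* (b) *can be taken compact.*

*Proof.* To get (b) from (a), use the identity if $Y$ is reflexive and Proposition 3.1 otherwise. A separable space is generated by a norm compact set $K$, so Proposition 3.1 and Lemma 3.1 also give the last assertion. Constant sequences show that (b) implies (c). Clearly (c) implies (d) and (e).

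Suppose that (a) fails. If $Y$ is not WCG, no embedding $\zeta$ from a reflexive space has dense range. Choose $f\ne0$ vanishing on $\zeta(X)$, and let $F=0$. For $\Omega=B_Y$ and for $\Omega=Y$, the point $0$ solves (2) but not (1).

If $Y$ is WCG, Proposition 3.2(i) applies. For $F=0$, problem (1) is the maximization of $f$. With the functional $f$ of the proposition, every point of $\zeta^{-1}(\Omega)$ solves (2), and none is mapped to a solution of (1). The same is true for the cone $\Lambda$. So (d) and (e) fail in both cases. ∎

On the set $\Omega$ of Proposition 3.2, the problems that the embedding gets wrong are well-posed linear programs. The failure is therefore not caused by ill-posedness.

The inequalities (6) are one-sided, and they are lost for symmetric sets. These need a different argument.

**Lemma 3.2.** *Let $Y$ be WCG with $\operatorname{dens}Y\ge\mathfrak c$. Let $C_j\subset2^{-j}B_Y$, $j\in\mathbb N$, be nonempty absolutely convex sets lying in a separable subspace. Then there is a bounded symmetric constraint set $\Omega$ with the following property. If $\Omega$ has an admissible embedding from a reflexive space $X$, then there are a bounded linear map $\xi:X\to Y$ and integers $k,M$ such that*

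$$\bigcup_jC_j\subset M\xi(B_X)+M\,\overline{C_1+\dots+C_k}.\tag{7}$$

*Proof.* Let $C$ be the closure of the set of all sums $\sum_jc_j$ with $c_j\in C_j$. It is separable, so $|C|\le\mathfrak c$. Apply (3) with $Z=\operatorname{span}C$ and $A=C$. Let $\Omega$ be the closed absolutely convex hull of $\{y+e_y:y\in C\}$.

Let $\zeta:X\to Y$ be admissible for $\Omega$, and put $\xi=P\zeta$. Fix $y\in C$. Suppose that $w=\sum_zt_z(z+e_z)$ is a finite sum with $\sum|t_z|\le1$ and $t_y=e_y^*(w)>3/4$. Then

$$Pw-y=(t_y-1)y+\sum_{z\ne y}t_zz\in\tfrac12C.$$

By continuity, $Pw-y\in\frac12C$ for all $w\in\Omega$ with $e_y^*(w)>3/4$. By admissibility, some such $w$ lies in $\zeta(X)$. Thus

$$C\subset\xi(X)+\tfrac12C.\tag{8}$$

For $\psi\in Y^*$ put $s_j(\psi)=\sup_{C_j}\psi$ and $s(\psi)=\sum_js_j(\psi)=\sup_C\psi$. We claim that for some $k$ and $M$,

$$s(\psi)\le M\Big(\|\xi^*\psi\|+\sum_{j\le k}s_j(\psi)\Big),\qquad\forall\psi\in Y^*.\tag{9}$$

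If not, we can choose inductively $0=k_0<k_1<\cdots$ and $\psi_n\in Y^*$ with

$$s(\psi_n)=1,\qquad\|\xi^*\psi_n\|+\sum_{j\le k_{n-1}}s_j(\psi_n)<\frac1n,\qquad\sum_{j>k_n}s_j(\psi_n)<\frac1n.$$

For $k_{n-1}<j\le k_n$, choose $c_j\in C_j$ so that the sum of the $\psi_n(c_j)$ over these $j$ exceeds $1-2/n$. Then $y=\sum_jc_j$ belongs to $C$, and $\psi_n(y)>1-4/n$. But (8) gives $x\in X$ with $\psi_n(y)\le\|x\|/n+1/2$ for all $n$. This contradiction proves (9).

The right side of (7) is closed and convex, since $\xi(B_X)$ is weakly compact. Its support function is the right side of (9). Hence (7) follows from the Hahn–Banach theorem. ∎

**Lemma 3.3.** *Let $\mathcal C$ be $\mathcal H$ or $\mathcal S$, and in the second case let $Y$ be reflexive. Suppose that $Y\notin\mathcal C$, but that some embedding $\zeta_0$ from a space $X_0\in\mathcal C$ has dense range. Then there are finite sets $N_j\subset2^{-j}B_Y$ whose union is not contained in $\xi(B_X)$ for any embedding $\xi$ from a space $X\in\mathcal C$.*

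*Proof.* For a normed space $V$, let $\gamma(V)$ be the supremum of those $c\in[0,1]$ for which there is a map $T:V\to V^*$ with $T0=0$ and

$$\|Tu-Tv\|^2\le\langle Tu-Tv,u-v\rangle\qquad(u,v\in V),\tag{10}$$

$$\langle Tu,u\rangle\ge c\|u\|\qquad(\|u\|\ge1).\tag{11}$$

If $\mathcal C=\mathcal H$, we require $T$ to be linear. Inequality (10) makes $T$ nonexpansive. It is preserved by convex combinations and by the rescalings $u\mapsto\rho^{-1}T(\rho u)$, $\rho>0$. We need four facts.

*Fact 1. If $\iota:G\to V$ is linear and $\|u\|\le\|\iota u\|\le\lambda\|u\|$ for all $u$, then $\gamma(G)\ge\lambda^{-2}\gamma(V)$.*

To see this, use the map $\lambda^{-2}\iota^*T\iota$.

*Fact 2. If $\gamma(G)>c>0$ for all finite-dimensional subspaces $G\subset V$, then $\gamma(V)\ge c$.*

Choose a map $T_G$ for each $G$. Put $\langle Tu,v\rangle=\lim_G\langle T_Gu,v\rangle$, the limit being taken along an ultrafilter that refines the order filter of the subspaces $G$. Both inequalities pass to the limit, and so does linearity.

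*Fact 3. If $X\in\mathcal C$, then $\gamma(X^*)>0$.*

Take $R$ hemicontinuous and strongly monotone, with $R0=0$ and $m=1$. If $\mathcal C=\mathcal H$, take it linear. By Theorem 2.3, $T=R^{-1}$ is defined on all of $X^*$, and it satisfies (10). Moreover, there are $r,M>0$ with $\|Rz\|\le M$ for $\|z\|\le r$.

Put $q=\langle u,Tu\rangle$, so that $\|Tu\|\le1+q$. Using $\langle u-Rz,Tu-z\rangle\ge0$ for all $\|z\|\le r$, we get

$$r\|u\|\le q+M(1+q)+Mr.$$

So $q\ge c'\|u\|$ for all large $\|u\|$, with some $c'>0$. A rescaling gives (11).

*Fact 4. We have $\gamma(Y^*)=0$.*

Otherwise, let $T$ satisfy (10) and (11) on $Y^*$ with $c>0$. If $T$ is linear, then $\langle Tu,u\rangle^{1/2}$ is an equivalent Hilbert norm on $Y^*$. This contradicts $Y\notin\mathcal H$.

Now let $\mathcal C=\mathcal S$, so that $T$ maps $Y^*$ into $Y$. Assume $\|\zeta_0\|\le1$, and let $R$ be an operator on $X_0$ normalized as in Fact 3. Put

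$$T_0=\zeta_0R^{-1}\zeta_0^*,\qquad T_ku=4^kT(4^{-k}u)\quad(k\ge1),\qquad U=\sum_{k\ge0}2^{-k-1}T_k.$$

All these maps vanish at $0$ and satisfy (10). Since $\zeta_0^*$ is injective, $T_0$ is strictly monotone, and hence so is $U$. By (11), $\langle Uu,u\rangle\ge2^{k-1}c\|u\|$ for $\|u\|\ge4^k$ and $k\ge1$. By Theorem 2.3, $U^{-1}:Y\to Y^*$ is everywhere defined and hemicontinuous. By (10) it is strongly monotone. This contradicts $Y\notin\mathcal S$.

By Facts 2 and 4, there are finite-dimensional subspaces $G_j\subset Y^*$ with $\gamma(G_j)\le8^{-j}$. Choose finite sets $N_j\subset2^{-j}B_Y$ with $\max_{N_j}|u|\ge2^{-j-1}\|u\|$ for all $u\in G_j$.

Suppose that $\bigcup_jN_j\subset\xi(B_X)$ with $X\in\mathcal C$. Fact 1, applied to $\iota=2^{j+1}\xi^*|_{G_j}$, yields

$$8^{-j}\ge4^{-j-1}\|\xi\|^{-2}\gamma(X^*)\qquad\text{for all }j.$$

This contradicts Fact 3. ∎

**Theorem 3.2.** *Let $\mathcal C$ be one of the classes $\mathcal R$, $\mathcal S$, $\mathcal H$, and let $\operatorname{dens}Y\ge\mathfrak c$. Then every bounded symmetric constraint set in $Y$ has an admissible embedding from a space in $\mathcal C$ if and only if $Y\in\mathcal C$.*

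*Proof.* If $Y\in\mathcal C$, use the identity. Conversely, assume that the embeddings exist. The one for $B_Y$ has dense range, so $Y$ is WCG. We first prove that $Y$ is reflexive, distinguishing two cases.

*Case 1: $Y$ has a subspace $V$ isomorphic to $\ell^1$.* Split the basis of $V$ into infinitely many infinite sets. Let $V_j$ be their closed spans and $Q_j:V\to V_j$ the coordinate projections. Apply Lemma 3.2 to $C_j=2^{-j}B_{V_j}$.

By (7), there is a weakly compact set $W$ with $C_{k+1}\subset W+(V_1\oplus\dots\oplus V_k)$. Hence $C_{k+1}\subset Q_{k+1}(W\cap V)$. This is impossible, since the ball of $\ell^1$ is not weakly compact. So this case cannot occur.

*Case 2: $Y$ has no such subspace.* Suppose that $Y$ is not reflexive, and take $x_i,\varphi_j$ from Theorem 2.2. Let $Z$ be the closed span of the $x_i$, and let $\Sigma$ be their closed absolutely convex hull. Apply Lemma 3.2 to

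$$C_j=j\Sigma\cap2^{-j}B_Y.$$

By (7), there are a weakly compact set $W$ and a constant $M'$ with $C_j\subset W+M'\Sigma$ for all $j$. Since $C_j$ and $\Sigma$ lie in $Z$, we may assume $W\subset Z$.

The bounded sequence $(\varphi_j)$ tends to $0$ pointwise on $Z$. It is therefore weakly null in the space of weakly continuous functions on $W$. By Mazur's theorem there are successive finite intervals $I_1<I_2<\cdots$ of integers and functionals

$$\psi_l\in\operatorname{conv}\{\varphi_j:j\in I_l\}\qquad\text{with}\qquad\sup_W|\psi_l|\le2^{-l}.$$

Put $\nu(y)=\sum_l|\psi_l(y)-\psi_{l+1}(y)|$. This is a lower semicontinuous seminorm with values in $[0,\infty]$, and $\nu\le2$ on $W$. For each $i$, the numbers $\psi_l(x_i)$ lie in $[0,1]$ and decrease with $l$. So $\nu\le1$ on $\Sigma$, and hence $\nu\le2+M'$ on every $C_j$.

Let $n_i=\max I_i$. Then $\psi_l(x_{n_i})$ equals $1$ for $l\le i$ and $0$ for $l>i$. Thus $\nu(\sum_ib_ix_{n_i})=\sum_i|b_i|$ for all finite sums. The bounded sequence $(x_{n_i})$ is not equivalent to the basis of $\ell^1$. So for each $j$ there is such a sum with $\sum|b_i|=j$ and norm at most $2^{-j}$. It belongs to $C_j$, which is a contradiction for $j>2+M'$.

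Thus $Y$ is reflexive. Finally, let $\mathcal C$ be $\mathcal S$ or $\mathcal H$, and suppose that $Y\notin\mathcal C$. Take the sets $N_j$ of Lemma 3.3, and apply Lemma 3.2 to their absolutely convex hulls $C_j$. We obtain (7) with $X\in\mathcal C$.

The second summand in (7) is a bounded finite-dimensional set. Hence $\bigcup_jN_j$ lies in the image of the unit ball of $X\oplus\mathbb R^n$ under a bounded linear map, for some $n$. As $X\oplus\mathbb R^n\in\mathcal C$, this contradicts Lemma 3.3. ∎

When perturbations are allowed, the two smaller classes are rigid in every density. In particular, Theorem 3.1(b) needs general reflexive spaces even for separable $Y$.

**Proposition 3.3.** *Let $\mathcal C$ be $\mathcal H$ or $\mathcal S$, and in the second case let $Y$ be reflexive. If every sequence $\Omega_n\rightrightarrows\Omega$ in $Y$ is lifted by an embedding from a space in $\mathcal C$, then $Y\in\mathcal C$.*

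*Proof.* The constant sequence $B_Y$ provides an embedding with dense range. If $Y\notin\mathcal C$, list the sets $N_j$ of Lemma 3.3 one after another as a null sequence $(y_n)$. Then $\{y_n\}\rightrightarrows\{0\}$. If $\zeta$ lifts this sequence, [M2] gives $z_n\to0$ in $X$ with $\zeta z_n=y_n$. A multiple of $\zeta$ now contradicts Lemma 3.3. ∎

Without perturbations, Hilbert embeddings have a threshold of their own.

**Theorem 3.3.** *Let $\kappa$ be an infinite cardinal. There is a nonreflexive Banach space of density $\kappa$ in which every constraint set has an admissible embedding from a Hilbert space if and only if $\kappa<\operatorname{add}(\mathcal N)$. For such $\kappa$, every constraint set in $Z\oplus H$ has such an embedding whenever $Z$ is separable and $H$ is a Hilbert space of density at most $\kappa$.*

*Proof.* A space with the stated property is WCG, so necessity follows from Proposition 3.2(ii). For sufficiency it is enough to prove the last assertion, and then to take $c_0\oplus\ell^2(\kappa)$.

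Let $\Omega\subset Z\oplus H$ be a constraint set. Choose a dense subset of $\Omega$ of size at most $\kappa$, and let $E$ be its projection to $Z$. Fix a countable dense additive subgroup $Q$ of $Z$. Write each $z\in E$ as

$$z=\sum_{k\ge0}q_k(z),\qquad q_k(z)\in Q,\qquad\|q_k(z)\|\le8^{-k}\quad(k\ge1).$$

By Theorem 2.4 there are sets $S_k\subset Q$ with $|S_k|\le k$ such that, for each $z\in E$, we have $q_k(z)\in S_k$ for all large $k$. We may assume $S_k\subset8^{-k}B_Z$.

Let $(z_n)$ list the vectors $2^kq$, one for each pair $(k,q)$ with $q\in S_k$, together with a nonzero multiple of each element of $Q$. The multiples can be chosen so that $\sum\|z_n\|<\infty$. Then $\xi(t)=\sum t_nz_n$ defines a bounded map $\ell^2\to Z$.

The range of $\xi$ contains $Q$. For each $z\in E$ it also contains all sufficiently late tails $\sum_{k\ge k_0}2^{-k}(2^kq_k(z))$. So it contains $E$, and $\xi\oplus\mathrm{id}_H$ is admissible for $\Omega$. ∎

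Under Martin's axiom, Theorem 3.3 shows that $\mathfrak c$ cannot be lowered in Theorem 3.2, for any of the three classes. Taking $H=\{0\}$ in Theorem 3.3 and combining it with Theorem 3.2, we also obtain the following.

**Corollary 3.1.** *Assume the continuum hypothesis, and let $\mathcal C$ be $\mathcal R$, $\mathcal S$ or $\mathcal H$. Every constraint set in $Y$ has an admissible embedding from a space in $\mathcal C$ if and only if $Y$ is separable or $Y\in\mathcal C$.*

We close the section with some examples.

**Example 3.1.** Let $G\subset\mathbb R^n$ be a bounded domain. In $L^1(G)$, $W^{1,1}(G)$ and $C(\overline G)$, every Mosco convergent sequence of constraint sets is lifted by a compact embedding from a reflexive space. By Proposition 3.3, Hilbert spaces do not suffice.

The space $BV(G)$, considered in [10, Example 3.2], is nonseparable and has a countable separating family of functionals. Its weakly compact subsets are therefore separable, so it is not WCG. No embedding from a reflexive space is faithful for its unit ball.

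**Example 3.2.** All closed subspaces of $c_0(\Gamma)$ are WCG. Nevertheless, if $|\Gamma|\ge\mathfrak b$, this space contains a cone with no faithful embedding from a reflexive space. If $|\Gamma|\ge\mathfrak c$, it contains a bounded symmetric constraint set with no admissible one. The conditions of Theorem 3.1 hold for $c_0(\omega_1)$ exactly when $\mathfrak b>\aleph_1$, a statement independent of ZFC.

**Example 3.3.** Let $\mu$ be the product measure on $\{0,1\}^{\mathfrak c}$, and let $1\le p<2$. The Hilbert space $L^2(\mu)$ is dense in $L^p(\mu)$. Still, by Theorem 3.2, some bounded symmetric constraint set in $L^p(\mu)$ has no admissible embedding from any Hilbert space.

## 4. CONCLUDING REMARKS

Our embeddings are chosen from the constraints alone, and they serve all data $(F,f)$ at once. This is essential for the negative results.

Indeed, fix $f$ and a norm-to-weak\* continuous $F:\Omega\to Y^*$, with $Y$ arbitrary. Call $x\in\Omega$ a *witness* for an open ball $B$ if $\langle Fu-f,x-u\rangle<0$ for all $u\in B\cap\Omega$. In countably many steps one builds a countable rational subspace $Q$ that meets $\Omega$ and contains a witness for every ball with centre in $Q$ and rational radius that has one. Take $\zeta:\ell^2\to Y$ with $Q\subset\zeta(\ell^2)\subset\overline Q$. By continuity, a point of $\Omega\cap\overline Q$ that does not solve (1) lies in such a ball. So for these particular data every solution of (2) is mapped to a solution of (1).

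Theorem 3.1 provides a reflexive space but no strongly monotone regularizer, and by Proposition 3.3 one cannot in general ask for both. In the existence and weak convergence theorems of [10], strong monotonicity serves only to provide monotonicity and coercivity. The duality map of an equivalent Gâteaux smooth norm has these properties, and it is available in every reflexive space.

Two questions remain when the continuum hypothesis fails. We do not know whether $\mathfrak c$ can be replaced by $\mathfrak b$ in Theorem 3.2 for the class $\mathcal R$. We also have no complete description of the nonseparable spaces of density less than $\mathfrak c$ in which all constraint sets have admissible embeddings from spaces in $\mathcal H$, or in $\mathcal S$.

## REFERENCES

1. D. Amir and J. Lindenstrauss: *The structure of weakly compact sets in Banach spaces*, Ann. of Math., Vol. 88, pp. 35–46 (1968).
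2. S. A. Argyros and S. Mercourakis: *Examples concerning heredity problems of WCG Banach spaces*, Proc. Amer. Math. Soc., Vol. 133, pp. 773–785 (2005).
3. A. Avilés: *Radon–Nikodým compact spaces of low weight and Banach spaces*, Studia Math., Vol. 166, pp. 71–82 (2005).
4. A. Avilés: *The number of weakly compact sets which generate a Banach space*, Israel J. Math., Vol. 159, pp. 189–204 (2007).
5. A. Avilés and O. F. K. Kalenda: *Compactness in Banach space theory – selected problems*, RACSAM, Vol. 104, pp. 337–352 (2010).
6. T. Bartoszyński: *Additivity of measure implies additivity of category*, Trans. Amer. Math. Soc., Vol. 281, pp. 209–213 (1984).
7. A. Blass: *Combinatorial cardinal characteristics of the continuum*, Handbook of Set Theory, pp. 395–489, Springer, Dordrecht, 2010.
8. F. E. Browder and B. A. Ton: *Nonlinear functional equations in Banach spaces and elliptic super-regularization*, Math. Z., Vol. 105, pp. 177–195 (1968).
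9. W. J. Davis, T. Figiel, W. B. Johnson and A. Pełczyński: *Factoring weakly compact operators*, J. Funct. Anal., Vol. 17, pp. 311–327 (1974).
10. B. Djafari Rouhani and A. A. Khan: *On the embedding of variational inequalities*, Proc. Amer. Math. Soc., Vol. 131, pp. 3861–3871 (2003).
11. M. Fabian, G. Godefroy, P. Hájek and V. Zizler: *Hilbert-generated spaces*, J. Funct. Anal., Vol. 200, pp. 301–323 (2003).
12. V. P. Fonf, W. B. Johnson, A. M. Plichko and V. V. Shevchyk: *Covering a compact set in a Banach space by an operator range of a Banach space with basis*, Trans. Amer. Math. Soc., Vol. 358, pp. 1421–1434 (2006).
13. P. Hájek, V. Montesinos, J. Vanderwerff and V. Zizler: *Biorthogonal Systems in Banach Spaces*, Springer, New York, 2008.
14. M. Hintermüller, C. N. Rautenberg and S. Rösel: *Density of convex intersections and applications*, Proc. R. Soc. A, Vol. 473, 20160919 (2017).
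15. R. C. James: *Weak compactness and reflexivity*, Israel J. Math., Vol. 2, pp. 101–119 (1964).
16. U. Mosco: *Convergence of convex sets and of solutions of variational inequalities*, Adv. Math., Vol. 3, pp. 510–585 (1969).
17. R. T. Rockafellar: *Local boundedness of nonlinear, monotone operators*, Michigan Math. J., Vol. 16, pp. 397–407 (1969).
18. H. P. Rosenthal: *The heredity problem for weakly compactly generated Banach spaces*, Compositio Math., Vol. 28, pp. 83–111 (1974).
19. M. Talagrand: *Espaces de Banach faiblement $\mathcal K$-analytiques*, Ann. of Math., Vol. 110, pp. 407–438 (1979).
20. E. Zeidler: *Nonlinear Functional Analysis and its Applications*, Vol. II/B, Springer, New York, 1990.
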